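# Langevin Dynamics for PCA and Rotations at Every Temperature: A Dimension-Free Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix Bingham distribution on the Grassmannian and the matrix Fisher distribution on the rotation group are the Gibbs measures of principal component analysis and of Procrustes alignment. Fast convergence of Langevin dynamics to them is known at high temperature, and at very low temperature under non-degeneracy assumptions. We show that neither restriction is needed. Both families satisfy a log-Sobolev inequality with an absolute constant, independent of the dimension, the rank, the temperature and the data matrix. Our constant is within a factor 96 of the best uniform one. From any starting point, the density of the diffusion is within a factor $1\pm\epsilon$ of the target everywhere after time $O(\log(k/\epsilon))$, where $k$ is the rank. The main tool is a Harnack inequality for Brownian motion on a circle that is interrupted by arbitrary Möbius maps.

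## 1 Introduction

We study how quickly Langevin dynamics approaches a distribution
$$
\nu_A(dx)\propto e^{f(x)}dx,\qquad f(x)=\mathrm{Tr}\big(A^\top X(x)\big), \tag{1}
$$
on a manifold $M$ of matrices with volume measure $dx$. Two cases are basic in machine learning.

- $M=\mathrm{Gr}(k,n)$ is the set of $k$-dimensional subspaces $V\subset\mathbb R^n$, the matrix $X(V)$ is the orthogonal projection onto $V$, and $A$ is symmetric. Then $f$ is the objective of principal component analysis (PCA) and $\nu_A$ is the *matrix Bingham distribution*. It is the exponential mechanism for private PCA [CSS13], and it occurs as a posterior in Bayesian low-rank models [Hof09].
- $M=\mathrm{SO}(n)$ and $X(U)=U$. Then $f$ is the Procrustes objective and $\nu_A$ is the *matrix Fisher distribution*. It is the conditional law of one rotation given the others in synchronization problems.

The inverse temperature is absorbed into $A$. These targets are far from log-concave: for generic $A$, the PCA objective has $\binom nk$ critical points.

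Guarantees for Langevin algorithms on such targets usually assume a log-Sobolev inequality (LSI), and their strength depends on its constant [VW19, GV22, LE23]. No useful bound on this constant has been available for (1) across all temperatures. Ge, Lee, Lu and Risteski [GLLR21] observe that Markov chain methods are not known to mix rapidly for the Bingham distribution even in rank one, and they identify arbitrary rank at arbitrary temperature as the open regime. We settle the mixing question for the Langevin diffusion throughout that regime.

**The Langevin diffusion.** This is Brownian motion on $M$ with drift $\mathrm{grad} f$. Its generator is
$$
L=\Delta+\langle\mathrm{grad} f,\mathrm{grad}\,\cdot\,\rangle .
$$
We write $P_t=e^{tL}$, and we write $p_t(x,y)$ for the transition density with respect to $\nu_A$.

**Theorem 1.1 (Informal).** *For all $n$, $k$ and $A$, the log-Sobolev constant of the matrix Bingham distribution is at least $1/24$. Hence the law $\rho_t$ of the diffusion converges in KL divergence at the rate*
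$$
H(\rho_t|\nu_A)\le e^{-t/12}H(\rho_0|\nu_A).
$$
*Moreover, $\sup_{x,y}|p_t(x,y)-1|\le\epsilon$ once $t\ge C\log(2k/\epsilon)$, for an absolute constant $C$. On $\mathrm{SO}(n)$ the corresponding statements hold with log-Sobolev constant $1/96$ and with $n$ in place of $k$.*

Our contributions are as follows.

- We determine the worst-case log-Sobolev constant of both families up to a factor 96, in every dimension and rank.
- We bound the mixing time in the pointwise sense, which is the notion that pure differential privacy requires. For PCA the bound involves neither $n$ nor $A$, and it holds even when the diffusion starts at a saddle point.
- We derive two consequences of uniformity in $A$. Mean-field Langevin dynamics for networks with quadratic activation converges at a rate proportional to the temperature. Interacting rotations or subspaces satisfy an LSI under a spectral condition, in arbitrary external fields.

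**Comparison to the literature.** Let $s$ be the difference between the extreme eigenvalues of $A$. On $\mathrm{Gr}(k,n)$ the Bakry–Émery criterion applies when $2s<n-2$. Beyond that range, the Holley–Stroock perturbation principle loses a factor exponential in the oscillation of $f$ (see [BGL14] for both). The recent mixing bounds of Jiang [Jia26] for Bingham–von Mises–Fisher distributions also assume the Bakry–Émery condition.

At low temperature, Capel et al. [CCI+26] extend the method of Li and Erdogdu [LE23] to a large class of manifolds. They require isolated critical points, a unique minimizer modulo symmetries, a quantitative strict-saddle condition, and an inverse temperature above a polynomial in the dimension. For PCA these hypotheses impose gaps between the eigenvalues, and the resulting constants depend on the gaps. Their theorem covers many more objectives than ours. For the objectives (1), we remove all of these hypotheses and dependences.

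The closest uniform result known to us is the LSI of Zhang, Qian and Ma [ZQM11] for linear fields on a sphere, where the density depends on a single angle.

## 2 Related Works

Hoff [Hof09] introduced the Gibbs samplers commonly used for (1), without bounds on their mixing time. Ge et al. [GLLR21] sample the rank-one Bingham distribution by rejection. Leake, McSwiggen and Vishnoi [LMV21] sample the complex analogue in every rank through the Gelfand–Tsetlin polytope. Neither algorithm gives a functional inequality on the manifold.

Moitra and Risteski [MR20] analyze Langevin diffusion for matrix factorization at low noise, near a manifold of optima. Gheissari, Grant and Yu [GGY26] study Langevin mixing on the sphere for spiked matrix models. On the sphere a Bingham density can have two deep antipodal modes, so a uniform theorem has to be stated for subspaces. A frame is recovered from a subspace by drawing a uniformly random orthonormal basis.

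An LSI that is uniform in a linear field is the input to the criterion of Bauerschmidt and Bodineau [BB19] for spin systems; see [CE22, AKV24] for later developments. It is also the standing hypothesis in the convergence theory of mean-field Langevin dynamics [NWS22, Chi22]. There it is usually verified by perturbation, with a constant exponentially small in the inverse temperature.

Our proof draws on several known ideas. Harnack inequalities with a power are due to Wang [Wan97], and their proof by coupling and change of measure to Arnaudon, Thalmaier and Wang [ATW06]. The constants in those works depend on a lower curvature bound, which here tends to $-\infty$ as $A$ grows. Gautier, Hein and Tudisco [GHT21] deduce log-Sobolev bounds for finite chains from contraction in Hilbert's projective metric, and we use a similar fixed-point argument. Comparing only adjacent states is the principle of path coupling [BD97]. Our Riccati estimate is of a kind found in the spectral theory of canonical systems [RW20, RS20]. The linearization of the gradient flows of (1) is classical [HM94].

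## 3 Preliminaries

Throughout, $n\ge2$ and $1\le k<n$. For diffusion semigroups and functional inequalities we refer to [BGL14].

### 3.1 Riemannian geometry

Give the skew-symmetric matrices the inner product $\frac12\mathrm{Tr}(E^\top E')$. This defines a bi-invariant metric on $\mathrm{SO}(n)$ and the usual principal-angle metric on $\mathrm{Gr}(k,n)$. A skew-symmetric matrix $E$ acts on functions by $E\phi(x)=\frac{d}{ds}\phi(e^{sE}x)|_{s=0}$. On both manifolds $\Delta=\sum_aE_a^2$, for any orthonormal basis $(E_a)$. We use two constants:

| $M$ | $\lambda$ | $r$ |
|---|---|---|
| $\mathrm{Gr}(k,n)$ | $4$ | $\min(k,n-k)$ |
| $\mathrm{SO}(n)$ | $1$ | $\lfloor n/2\rfloor$ |

**Definition 3.1 (Circle).** Let $u,v\in\mathbb R^n$ be orthonormal and let $J=vu^\top-uv^\top$, which has unit norm. A *circle* is a $2\pi$-periodic curve $\gamma(\theta)=e^{\theta J/\sqrt\lambda}x$ in $M$. On $\mathrm{SO}(n)$ the point $x$ is arbitrary. On $\mathrm{Gr}(k,n)$ we require $u\in x$ and $v\perp x$, so that
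$$
\gamma(\theta)=W\oplus\mathrm{span}\big(\cos\tfrac\theta2\,u+\sin\tfrac\theta2\,v\big),\qquad W=x\cap u^\perp .
$$

Write $\mathrm{osc}\,\phi=\sup\phi-\inf\phi$. Let $\|\phi\|_\circ$ be the supremum of $\mathrm{osc}(\phi\circ\gamma)$ over all circles $\gamma$.

Any two points of $M$ are joined by a chain of at most $r$ circles. Indeed, two subspaces that meet in dimension $k-1$ lie on a circle, and every rotation is a product of $\lfloor n/2\rfloor$ plane rotations. Therefore
$$
\|\phi\|_\circ\le\mathrm{osc}\,\phi\le r\|\phi\|_\circ . \tag{2}
$$

**Definition 3.2 (Möbius map).** A *Möbius map* is a smooth function $m:\mathbb R\to\mathbb R$ with $m'>0$ and $m(\theta+2\pi)=m(\theta)+2\pi$, such that
$$
\sin^2\frac{m(a)-m(b)}2=m'(a)\,m'(b)\,\sin^2\frac{a-b}2\qquad\text{for all }a,b. \tag{3}
$$

### 3.2 Stochastic processes on the circle

**Definition 3.3 (Möbius walk).** A *Möbius walk of length $T$* is specified by deterministic times $0<t_1<\dots<t_\ell\le T$ and Möbius maps $m_1,\dots,m_\ell$. Let $\beta$ be a continuous path with $\beta_0=0$. The trajectory $\Theta_t(y,\beta)$ starts at $y$, has the same increments as $\beta$ between the times $t_i$, and jumps by $\Theta_{t_i}=m_i(\Theta_{t_i-})$. The *operator* of the walk acts on continuous $2\pi$-periodic functions by
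$$
\mathcal K\psi(y)=\mathbb E\,\psi(\Theta_T(y,\beta)),
$$
where $\beta$ is a standard Brownian motion.

The map $y\mapsto\Theta_t(y,\beta)$ is strictly increasing and commutes with translation by $2\pi$. We place no bound on the number of maps $m_i$ or on their derivatives.

### 3.3 Distributions on the manifold

The KL divergence is $H(\rho|\nu)=\int\log\frac{d\rho}{d\nu}\,d\rho$. For $h\ge0$, put $\mathrm{Ent}_\nu(h)=\int h\log h\,d\nu-\int h\,d\nu\,\log\int h\,d\nu$.

**Definition 3.4 (Log-Sobolev constant).** The constant $\alpha(\nu)$ is the largest $\alpha$ such that every smooth $\phi$ satisfies
$$
\mathrm{Ent}_\nu(\phi^2)\le\frac2\alpha\int\|\mathrm{grad}\,\phi\|^2d\nu .
$$

Equivalently, $I(\rho|\nu)\ge2\alpha H(\rho|\nu)$, where $I(\rho|\nu)=\int\|\mathrm{grad}\log\frac{d\rho}{d\nu}\|^2d\rho$. The constant $\alpha(\nu_A)$ is at most the spectral gap of $-L$.

On a closed manifold the Langevin diffusion satisfies $\frac d{dt}H(\rho_t|\nu)=-I(\rho_t|\nu)$. An LSI therefore gives $H(\rho_t|\nu)\le e^{-2\alpha t}H(\rho_0|\nu)$; see [BGL14] or [WLP20, Lemma 4.1 and Theorem 4.2].

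## 4 Main Results

### 4.1 Technical Overview

**Reduction to a circle.** The gradient flow of $f$ carries circles to circles and changes the angle by a Möbius map. The Brownian noise splits into a rotation along the current circle and an independent rigid motion of that circle. Once we condition on the rigid motions, the angle performs a Möbius walk. All dependence on $n$, $k$ and $A$ is then contained in the maps $m_i$, so it suffices to prove estimates that hold for every Möbius walk.

**Rare events.** An LSI is sensitive to events of exponentially small probability, such as a long stay near a saddle point. Total variation bounds do not control these events. We show that an event of probability $p$ from one starting angle has probability polynomial in $p$ from every other.

To do so, we divide time into $N\approx\log(1/p)$ intervals. On each pair of consecutive intervals, we try to push the second trajectory into the first, at a Girsanov cost $e^{O(N)}$. If every attempt fails, a Riccati inequality forces the first trajectory to be exponentially sensitive to its early noise. A monotone map of the circle can be that sensitive only on an exponentially small set.

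**From circles to the LSI.** It follows that $P_t$ contracts $\|\log\phi\|_\circ$. An extremizer for the $L^2\to L^q$ norm of $P_t$ solves a fixed-point equation, and the contraction forces the solution to be constant on every circle. It is then constant on $M$. This step uses only that circles connect $M$, so the factor $r$ in (2) does not enter the log-Sobolev constant.

### 4.2 Convergence Analysis

The first lemma makes the reduction precise. It is proved in Appendix B, and the other omitted proofs are in Appendix C.

**Lemma 4.1.** *Fix a circle $\gamma$ and $t>0$. For each $\ell\ge1$ there are a random circle $\gamma_\ell$ and a random Möbius walk of length $2\lambda t$, with operator $\mathcal K_\ell$, such that for all continuous $\phi$ and all $\theta$,*
$$
P_t\phi(\gamma(\theta))=\lim_{\ell\to\infty}\mathbb E\big[\mathcal K_\ell(\phi\circ\gamma_\ell)(\theta)\big].
$$

The next two lemmas hold for the operator $\mathcal K$ of every Möbius walk of length $T$. The second is the main technical step.

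**Lemma 4.2.** *For every $\psi$, we have $\mathrm{osc}\,\mathcal K\psi\le4e^{-T/2}\,\mathrm{osc}\,\psi$.*

**Lemma 4.3 (Harnack inequality).** *Let $T\ge1$ and $0\le\psi\le1$. For all $y,z$ and every integer $N\ge2$,*
$$
\mathcal K\psi(y)\le8\pi\sqrt N\,4^{-N}+2Ne^{48N/T}\big(\mathcal K\psi(z)\big)^{3/4}.
$$

Together, these lemmas give a contraction on $M$.

**Theorem 4.4.** *Let $t_*=64/\lambda$. For every $A$ and every continuous $\phi>0$,*
$$
\|\log P_{t_*}\phi\|_\circ\le\tfrac12\|\log\phi\|_\circ . \tag{4}
$$
*For every continuous $\phi$ we also have $\|P_t\phi\|_\circ\le4e^{-\lambda t}\|\phi\|_\circ$. In particular, the spectral gap of $-L$ is at least $\lambda$.*

We can now prove the main theorem.

**Theorem 4.5 (Uniform LSI).** *For $M=\mathrm{Gr}(k,n)$ and for $M=\mathrm{SO}(n)$,*
$$
\frac\lambda{96}\le\inf_A\alpha(\nu_A)\le\lambda .
$$

*Proof of the lower bound.* Let $t=t_*/2$ and $2<q<3$. Norms are taken with respect to $\nu_A$. The kernel $p_t$ is smooth and positive, so $P_t:L^2\to L^q$ is compact. Hence $\|P_t\phi\|_q$ attains its maximum over the unit ball of $L^2$ at some $\phi\ge0$ with $\|\phi\|_2=1$.

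The function $\psi=P_t\phi$ is smooth and positive. Since $P_t$ is self-adjoint, the Lagrange condition reads $P_t(\psi^{q-1})=c\phi$ with $c>0$. Applying $P_t$ gives
$$
P_{t_*}(\psi^{q-1})=c\psi .
$$
By (4), $\|\log\psi\|_\circ\le\frac{q-1}2\|\log\psi\|_\circ$. The seminorm is finite and $q<3$, so it is zero. By (2), $\psi$ is constant, and its value is $\int\phi\,d\nu_A\le1$. Thus $\|P_t\|_{2\to q}\le1$.

Theorem A.3, followed by the limit $q\uparrow3$, gives for every smooth $g$
$$
\mathrm{Ent}_{\nu_A}(g^2)\le6t\int\|\mathrm{grad}\,g\|^2d\nu_A=\frac{192}\lambda\int\|\mathrm{grad}\,g\|^2d\nu_A.\qquad\square
$$

For $k<n$, taking the first $k$ columns is a Riemannian submersion from $\mathrm{SO}(n)$ onto the Stiefel manifold with its canonical metric. Every matrix Fisher distribution on the Stiefel manifold is the image of one on $\mathrm{SO}(n)$. Its log-Sobolev constant is therefore also at least $1/96$.

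The contraction (4) also controls the transition density itself.

**Theorem 4.6 (Pointwise mixing).** *For every $A$ and every $\epsilon\in(0,1)$,*
$$
\sup_{x,y\in M}|p_t(x,y)-1|\le\epsilon\qquad\text{whenever}\qquad t\ge\frac{128\lceil\log_2(4r)\rceil+\log(18/\epsilon)}{\lambda}.
$$

Suppose, for example, that $\nu_A$ is a differentially private mechanism for PCA. Releasing the state of the diffusion at this time, in place of an exact sample, adds at most $\log\frac{1+\epsilon}{1-\epsilon}$ to the privacy parameter. The required time does not depend on the number of records or features.

### 4.3 Applications

Let $\Psi$ be a smooth convex function of a matrix, and let $\eta>0$ be a temperature. For a density $\rho$ on $M$, put $\bar X_\rho=\int X\rho\,dx$ and
$$
\mathcal F(\rho)=\Psi(\bar X_\rho)+\eta\int\rho\log\rho\,dx,\qquad\hat\rho\propto\exp\big(-\langle\nabla\Psi(\bar X_\rho),X\rangle/\eta\big).
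$$
The mean-field Langevin dynamics is $\partial_t\rho_t=\eta\,\mathrm{div}(\rho_t\,\mathrm{grad}\log(\rho_t/\hat\rho_t))$.

On $\mathrm{Gr}(1,n)$ this describes noisy gradient training of an infinitely wide two-layer network with quadratic activation and unit-norm weights. Indeed, such a network computes $\int\langle w,z\rangle^2\rho(dw)=z^\top\bar X_\rho z$ on input $z$.

**Proposition 4.7.** *Every smooth positive solution satisfies*
$$
\mathcal F(\rho_t)-\inf\mathcal F\le e^{-\lambda\eta t/48}\big(\mathcal F(\rho_0)-\inf\mathcal F\big).
$$

*Proof.* We follow [NWS22, Chi22]. Convexity of $\Psi$ gives $\mathcal F(\rho')\ge\mathcal F(\rho)+\eta H(\rho'|\hat\rho)-\eta H(\rho|\hat\rho)$ for every $\rho'$. Hence $\mathcal F(\rho)-\inf\mathcal F\le\eta H(\rho|\hat\rho)$. Each $\hat\rho_t$ has the form (1), so Theorem 4.5 yields
$$
\frac d{dt}\mathcal F(\rho_t)=-\eta^2I(\rho_t|\hat\rho_t)\le-\frac{\lambda\eta^2}{48}H(\rho_t|\hat\rho_t)\le-\frac{\lambda\eta}{48}\big(\mathcal F(\rho_t)-\inf\mathcal F\big).\qquad\square
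$$

For the second application, regard $\mathbf X=(X(x_1),\dots,X(x_d))$ as a vector in $(\mathbb R^{n\times n})^d$ with the Frobenius inner product.

**Proposition 4.8.** *Let $Q$ be a symmetric operator on $(\mathbb R^{n\times n})^d$ whose extreme eigenvalues differ by $s<\lambda/2$. For every $b$, the measure on $M^d$ with density proportional to $\exp(\langle b,\mathbf X\rangle+\frac12\langle\mathbf X,Q\mathbf X\rangle)$ has log-Sobolev constant at least $(\lambda-2s)/96$.*

The posterior of rotation synchronization under Gaussian noise has this form. The vector $b$ encodes direct observations of individual rotations, which may be arbitrarily precise.

## 5 Conclusion

The matrix Bingham and matrix Fisher distributions satisfy a log-Sobolev inequality with an absolute constant, and their Langevin diffusions mix pointwise in time logarithmic in the rank. These are statements in continuous time. The step size of a discretization will in general still depend on $A$ and on the dimension.

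We leave three questions open: whether $\inf_A\alpha(\nu_A)$ equals $\lambda$, whether the term $\log r$ in Theorem 4.6 can be removed, and whether a uniform LSI holds for $\exp\mathrm{Tr}(AUBU^\top)$ on general flag manifolds.

## A More background

We use three standard results. Let $F_t$ denote the flow of $\mathrm{grad} f$.

**Theorem A.1 (Trotter's formula, [EK86, Section 1.6]).** *Let $\mathcal S_h\phi=e^{h\Delta}(\phi\circ F_h)$. For every continuous $\phi$, we have $(\mathcal S_{t/\ell})^\ell\phi\to P_t\phi$ uniformly as $\ell\to\infty$.*

The formula applies because both factors are contraction semigroups on $C(M)$ and $C^\infty(M)$ is a core for $L$.

**Lemma A.2 (Change of measure).** *Let $\beta$ be a standard Brownian motion, and let $v$ be progressively measurable with $\int_0^Tv_t^2dt\le\kappa$. Put $\tilde\beta=\beta+\int_0^\cdot v_t\,dt$. For every measurable functional $0\le G\le1$,*
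$$
\mathbb E\,G(\tilde\beta)\le e^{3\kappa/2}\big(\mathbb E\,G(\beta)\big)^{3/4}.
$$

*Proof.* Let $\mathcal Z=\exp(-\int v\,d\beta-\frac12\int v^2dt)$. Girsanov's theorem gives $\mathbb E[\mathcal Z\,G(\tilde\beta)]=\mathbb E\,G(\beta)$. Since $G^{4/3}\le G$, Hölder's inequality bounds $\mathbb E\,G(\tilde\beta)$ by $(\mathbb E[\mathcal Z\,G(\tilde\beta)])^{3/4}(\mathbb E\,\mathcal Z^{-3})^{1/4}$. Finally,
$$
\mathbb E\,\mathcal Z^{-3}=\mathbb E\exp\Big(3\int v\,d\beta-\frac92\int v^2dt+6\int v^2dt\Big)\le e^{6\kappa}.\qquad\square
$$

**Theorem A.3 ([BGL14, Section 5.2], [DS96, Section 3]).** *If $\|P_t\|_{2\to q}\le1$ for some $t>0$ and $q>2$, then every smooth $g$ satisfies*
$$
\mathrm{Ent}_{\nu_A}(g^2)\le\frac{2qt}{q-2}\int\|\mathrm{grad}\,g\|^2d\nu_A .
$$

To see the constant, note that Stein interpolation gives $\|P_{st}g\|_{q_s}\le\|g\|_2$ for $s\in[0,1]$, where $1/q_s=(1-s)/2+s/q$. Differentiating at $s=0$ gives the stated inequality.

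## B Derivation of the Möbius walk

**Lemma B.1.** *For every circle $\gamma$ and every $t$, there are a circle $\tilde\gamma$ and a Möbius map $m$ with $F_t\circ\gamma=\tilde\gamma\circ m$.*

*Proof.* It is enough to show that $F_t\circ\gamma=\tilde\gamma\circ m$ for a smooth $m$ satisfying
$$
\sin^2\frac{m(a)-m(b)}2=\omega(a)\,\omega(b)\,\sin^2\frac{a-b}2 \tag{5}
$$
with $\omega$ positive and continuous. Letting $b\to a$ then gives $|m'|=\omega$, and after reversing $\tilde\gamma$ if necessary we have $m'=\omega$. By (5), $m$ induces an injective map of $\mathbb R/2\pi\mathbb Z$, so $m(\theta+2\pi)=m(\theta)+2\pi$.

*The Grassmannian.* Identify the tangent space at $V$ with the linear maps $V\to V^\perp$, equipped with the Frobenius norm. Then $\mathrm{grad} f=2(I-X)AX$, so $F_t(V)=gV$ with $g=e^{2tA}$.

Write $\gamma(\theta)=W\oplus\mathrm{span}(e_\theta)$ with $e_\theta=\cos\frac\theta2\,u+\sin\frac\theta2\,v$. Let $B$ be the linear map on $\mathrm{span}(u,v)$ that applies $g$ and then projects onto $(gW)^\perp$. It is injective, and
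$$
F_t(\gamma(\theta))=gW\oplus\mathrm{span}(Be_\theta).
$$
These subspaces lie on the circle determined by $gW$ and the image plane of $B$. Computing the area spanned by $Be_a$ and $Be_b$ in two ways gives
$$
\|Be_a\|\,\|Be_b\|\,\Big|\sin\frac{m(a)-m(b)}2\Big|=|\det B|\,\Big|\sin\frac{a-b}2\Big|.
$$
This is (5) with $\omega(a)=|\det B|/\|Be_a\|^2$.

*The rotation group.* Here $\mathrm{grad} f(U)=A-UA^\top U$. A circle consists of all rotations that agree with a given one on a subspace $W$ of codimension two.

Let $U_a(t)=F_t(\gamma(a))$. Let $G_a(t)$ be the invertible solution of $\dot G_a=A^\top U_aG_a$ with $G_a(0)=I$. The pair $(G_a,U_aG_a)$ solves the linear system $\dot x=A^\top y$, $\dot y=Ax$, which does not involve $a$.

For $w\in W$, the initial value $(w,\gamma(a)w)$ is independent of $a$. Hence so are $G_aw$ and $U_aG_aw$. All the rotations $U_a(t)$ therefore agree on the common subspace $\tilde W=G_a(t)W$, and so they lie on a circle $\tilde\gamma$.

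The linear system preserves the form $\langle x,x'\rangle-\langle y,y'\rangle$. Thus
$$
G_a^\top\big(I-U_a^\top U_b\big)G_b=I-\gamma(a)^\top\gamma(b).
$$
The bilinear form on the right vanishes if either argument lies in $W$. On the plane $\mathbb R^n/W$ it is the identity minus a rotation by $b-a$, so its determinant is $4\sin^2\frac{a-b}2$. In the same way, $I-U_a^\top U_b$ has determinant $4\sin^2\frac{m(a)-m(b)}2$ on $\mathbb R^n/\tilde W$.

Let $\bar G_a:\mathbb R^n/W\to\mathbb R^n/\tilde W$ be the map induced by $G_a$. Taking determinants gives (5) with $\omega(a)=1/|\det\bar G_a|$. $\square$

The orthonormal vectors describing $\tilde\gamma$ can be selected by Gram–Schmidt, so $(\tilde\gamma,m)$ may be taken measurable in $\gamma$.

**Proof of Lemma 4.1.** Let $h=t/\ell$, and consider a circle $\gamma$ with generator $J$. Complete $E_1=J$ to an orthonormal basis and put $\Delta_J=\sum_{a\ge2}E_a^2$. Then $e^{h\Delta_J}\phi(x)=\mathbb E\,\phi(Rx)$, where $R\in\mathrm{SO}(n)$ is the solution at time $h$ of
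$$
dR=\sqrt2\sum_{a\ge2}E_aR\circ dB^a,\qquad R_0=I,
$$
with independent Brownian motions $B^a$.

The Laplacian commutes with $J$, and hence so does $\Delta_J=\Delta-J^2$. Each eigenspace of $\Delta$ is finite-dimensional and invariant under rotations, so $e^{h\Delta}=e^{hJ^2}e^{h\Delta_J}$ on it. By density this identity holds on $C(M)$. Consequently
$$
e^{h\Delta}\phi(\gamma(\theta))=\mathbb E\,\phi\big(R\,\gamma(\theta+\sqrt{2\lambda h}\,\xi)\big), \tag{6}
$$
where $\xi$ is a standard Gaussian independent of $R$. The law of $R$ does not depend on $\theta$, and $R\gamma$ is again a circle.

Set $\gamma_0=\gamma$. Given $\gamma_{i-1}$, draw $R_i$ from the law that (6) associates with it. Use Lemma B.1 to write $F_h\circ(R_i\gamma_{i-1})=\gamma_i\circ m_i$. Now take independent standard Gaussians $\xi_i$, independent of all the $(\gamma_i,m_i)$, and define
$$
\theta_0=\theta,\qquad\theta_i=m_i\big(\theta_{i-1}+\sqrt{2\lambda h}\,\xi_i\big).
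$$
By (6), the conditional expectation of $\phi(\gamma_i(\theta_i))$ given the first $i-1$ steps is $\mathcal S_h\phi(\gamma_{i-1}(\theta_{i-1}))$. Hence $\mathcal S_h^\ell\phi(\gamma(\theta))=\mathbb E\,\phi(\gamma_\ell(\theta_\ell))$.

Conditionally on all the $(\gamma_i,m_i)$, the angle $\theta_\ell$ is the endpoint of a Möbius walk with jump times $2\lambda hi$ and length $2\lambda t$. Theorem A.1 completes the proof. $\square$

## C Missing proofs of Section 4

### C.1 Proof of Lemma 4.2

By approximation and scaling, assume that $\psi$ is smooth and $\mathrm{osc}\,\psi=1$. We may also assume $T\ge3/2$, since otherwise $4e^{-T/2}>1$.

Let $\psi_s$, for $0\le s\le T$, be the backward evolution that starts from $\psi$ and ends at $\mathcal K\psi$. It solves $\partial_s\psi_s=\frac12\psi_s''$, except at finitely many times where it is composed with a Möbius map. Its oscillation is non-increasing.

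In terms of Fourier coefficients, put $S_p(s)=\sum_{j\ne0}|j|^p|\hat\psi_s(j)|^2$. The quantity $S_1$ is the Douglas integral
$$
S_1=\frac1{16\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\frac{(\psi_s(a)-\psi_s(b))^2}{\sin^2\frac{a-b}2}\,da\,db .
$$
By (3), it is unchanged by composition with a Möbius map. Between the jumps, $S_1'=-S_3$.

Since $S_0$ is the variance of $\psi_s$, we have $S_0\le1/4$. Hölder's inequality gives $S_1^3\le S_0^2S_3\le S_3/16$. So $(S_1^{-2})'\ge32$ as long as $S_1>0$, and therefore $S_1(1/2)\le1/4$. Using $S_3\ge S_1$, we obtain $S_1(s)\le\frac14e^{1/2-s}$ for $s\ge1/2$.

By Cauchy–Schwarz,
$$
(\mathrm{osc}\,\psi_s)^2\le4\Big(\sum_{j\ne0}|\hat\psi_s(j)|\Big)^2\le8\zeta(3)\,S_3\le10\,S_3 .
$$
Integrating over $[T-1,T]$ gives
$$
(\mathrm{osc}\,\mathcal K\psi)^2\le10\,S_1(T-1)\le\tfrac52e^{3/2-T}\le16e^{-T}.\qquad\square
$$

### C.2 Proof of Lemma 4.3

The case $z\equiv y\pmod{2\pi}$ is trivial, so assume $y<z<y+2\pi$. Put $\tau=T/N$ and $I_j=[(j-1)\tau,j\tau]$ for $1\le j\le N$. Let
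$$
Y_t=\Theta_t(y,\beta),\qquad D_t=\partial_y\Theta_t(y,\beta)>0 .
$$
The derivative $D_t$ is constant between jumps and is multiplied by $m_i'(Y_{t_i-})$ at time $t_i$. Let $a_j$ and $b_j$ be the averages over $I_j$ of $1/D_t$ and $D_t$, respectively. By Cauchy–Schwarz, $a_jb_j\ge1$.

**Step 1: attempts to couple.** For $1\le j<N$, let $Z^{j,\pm}$ be the trajectory from $z$ driven by $\beta$ plus the drift $\pm4/\tau$ on $I_j\cup I_{j+1}$. At time $(j-1)\tau$, the difference $Z^{j,\pm}-Y$ lies in $(0,2\pi)$. Let $\mathcal E^{j,\pm}$ be the event that it leaves this interval during $I_j\cup I_{j+1}$.

The difference is continuous between jumps. A jump preserves each of the conditions that it equals $0$, equals $2\pi$, or lies strictly between them. So on $\mathcal E^{j,\pm}$ there is a first time at which $Z^{j,\pm}\equiv Y\pmod{2\pi}$.

Switch the drift off at that stopping time. On $\mathcal E^{j,\pm}$, the modified trajectory agrees with $Y$ modulo $2\pi$ at time $T$. Its drift $v$ is progressively measurable and always satisfies $\int v^2dt\le2\tau(4/\tau)^2=32N/T$. Lemma A.2 gives
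$$
\mathbb E\big[\psi(Y_T)\mathbf 1_{\mathcal E^{j,\pm}}\big]\le e^{48N/T}\big(\mathcal K\psi(z)\big)^{3/4}.
$$
There are fewer than $2N$ such events. Let $\mathcal B$ be the event that none of them occurs. It remains to prove that
$$
\mathbb P(\mathcal B)\le8\pi\sqrt N\,4^{-N}. \tag{7}
$$

**Step 2: failure forces expansion.** Fix $\beta\in\mathcal B$ and $j<N$, and write $Z^\pm=Z^{j,\pm}$. On $I_j\cup I_{j+1}$ we have $Y<Z^-\le Z^+<Y+2\pi$. Define $c^\pm=\cot\frac{Z^\pm-Y}2$ and
$$
w=D\,(c^--c^+)=D\,\frac{\sin\frac{Z^+-Z^-}2}{\sin\frac{Z^--Y}2\,\sin\frac{Z^+-Y}2}.
$$
This function is finite and nonnegative, and it vanishes at time $(j-1)\tau$.

By (3), a jump by $m$ divides the fraction by $m'(Y)$, while it multiplies $D$ by $m'(Y)$. So $w$ is continuous. Between jumps the noise cancels in $Z^\pm-Y$, which has derivative $\pm4/\tau$. Therefore
$$
\dot w=\frac{2D}\tau\big(2+(c^-)^2+(c^+)^2\big)\ge\frac{4D}\tau+\frac{w^2}{\tau D}.
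$$
The first term, integrated over $I_j$, gives $w(j\tau)\ge4b_j$. The second term gives $-\frac d{dt}(1/w)\ge1/(\tau D)$ on $I_{j+1}$, and so $1/w(j\tau)\ge a_{j+1}$. It follows that $b_{j+1}\ge1/a_{j+1}\ge4b_j$. Iterating over $j$, we get
$$
a_1b_N\ge4^{N-1}a_1b_1\ge4^{N-1}\qquad\text{on }\mathcal B. \tag{8}
$$

**Step 3: expansion is unlikely.** Let $\beta^0_t=\beta_t-\beta_\tau\min(t/\tau,1)$. This path is independent of $\beta_\tau\sim\mathcal N(0,\tau)$. Condition on $\beta^0$, and define
$$
\beta^s_t=\beta^0_t+s\min(t/\tau,1),\qquad\Sigma=\{s:\beta^s\in\mathcal B\},\qquad g(s)=\frac1\tau\int_{I_N}\Theta_t(y,\beta^s)\,dt .
$$
Along the path $\beta^s$, the ratio $\partial_sY_t/D_t$ starts at zero and is unchanged at jumps. Its time derivative is $1/(\tau D_t)$ on $I_1$ and zero afterwards. Thus $\partial_sY_t=a_1D_t$ for $t\ge\tau$, and $g'(s)=a_1b_N$. In particular $g$ is increasing, and (8) gives $g'\ge4^{N-1}$ on $\Sigma$.

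Let $s\in\Sigma$. Adding the drift $4/\tau$ on $I_1$ turns $\beta^s$ into $\beta^{s+4}$. Since $\mathcal E^{1,+}$ does not occur for $\beta^s$,
$$
\Theta_\tau(y,\beta^{s+4})<\Theta_\tau(z,\beta^{s+4})<\Theta_\tau(y,\beta^s)+2\pi .
$$
After time $\tau$ the paths $\beta^s$ and $\beta^{s+4}$ have the same increments, so the inequality between the outer terms persists. Hence $g(s+4)-g(s)\le2\pi$. The set $\Sigma\cap[s,s+4]$ therefore has Lebesgue measure at most $2\pi\cdot4^{1-N}$.

The same bound holds for the intersection of $\Sigma$ with any interval of length $4$: let $s\in\Sigma$ tend to the infimum of that intersection.

Let $\varphi$ be the density of $\mathcal N(0,\tau)$. It is symmetric and unimodal, so
$$
\sum_{i\in\mathbb Z}\ \sup_{[4i,4i+4]}\varphi\le2\varphi(0)+\frac14=\sqrt{\frac{2N}{\pi T}}+\frac14\le\sqrt N,
$$
where we used $T\ge1$ and $N\ge2$. Thus $\mathbb P(\beta_\tau\in\Sigma\mid\beta^0)\le2\pi\sqrt N\,4^{1-N}$, which proves (7). $\square$

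### C.3 Proof of Theorem 4.4

Let $\mathcal K$ be the operator of a Möbius walk of length $128=2\lambda t_*$. Let $\psi>0$ and $\Lambda=\mathrm{osc}\log\psi$. We claim that
$$
\mathcal K\psi(y)\le e^{\Lambda/2}\,\mathcal K\psi(z)\qquad\text{for all }y,z. \tag{9}
$$
Normalize so that $\max\psi=1$. Then $\mathcal K\psi(z)\ge e^{-\Lambda}$.

If $\Lambda\le120$, Lemma 4.2 gives
$$
\frac{\mathcal K\psi(y)}{\mathcal K\psi(z)}\le1+4e^{-64}(e^\Lambda-1)=1+4e^{-64}(e^{\Lambda/2}+1)(e^{\Lambda/2}-1)\le e^{\Lambda/2}.
$$
If $\Lambda>120$, apply Lemma 4.3 with $N=\lfloor\Lambda/2\rfloor$. Since $4^{-N}\le4\cdot2^{-\Lambda}$ and $e/2<e^{1/3}$,
$$
\frac{\mathcal K\psi(y)}{\mathcal K\psi(z)}\le8\pi\sqrt N\,4^{-N}e^\Lambda+2Ne^{3N/8}e^{\Lambda/4}\le e^{\Lambda/2}\Big(72\sqrt\Lambda\,e^{-\Lambda/6}+\Lambda e^{-\Lambda/16}\Big).
$$
The last bracket is decreasing for $\Lambda\ge120$ and is smaller than $0.1$ at $\Lambda=120$. This proves (9).

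Now fix a circle $\gamma$ and apply (9) to $\mathcal K_\ell$ and $\psi=\phi\circ\gamma_\ell$ from Lemma 4.1. Here $\Lambda\le\|\log\phi\|_\circ$. Taking expectations and limits gives
$$
P_{t_*}\phi(\gamma(y))\le e^{\|\log\phi\|_\circ/2}\,P_{t_*}\phi(\gamma(z)),
$$
which is (4).

In the same way, Lemmas 4.1 and 4.2 give $\|P_t\phi\|_\circ\le4e^{-\lambda t}\|\phi\|_\circ$. If $L\phi=-\mu\phi$ with $\phi$ non-constant, then $\|\phi\|_\circ>0$ by (2). So $e^{-\mu t}\le4e^{-\lambda t}$ for all $t$, and $\mu\ge\lambda$. $\square$

### C.4 Proof of the upper bound in Theorem 4.5

Since $\alpha$ is at most the spectral gap, it suffices to find Rayleigh quotients that tend to $\lambda$.

On $\mathrm{Gr}(k,n)$, let $A=\mathrm{diag}(I_{k-1},0,0,-I_{n-k-1})$. The maximizers of $f$ form the circle with $W=\mathrm{span}(e_1,\dots,e_{k-1})$, $u=e_k$ and $v=e_{k+1}$. The measure $\nu_{sA}$ is invariant under rotation along this circle, so it converges weakly to the uniform law on the circle as $s\to\infty$. The function $\phi=X_{kk}$ satisfies $\|\mathrm{grad}\,\phi\|^2=4\phi(1-\phi)$ and equals $\cos^2\frac\theta2$ on the circle. Its energy tends to $1/2$ and its variance to $1/8$. The ratio is $4$.

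On $\mathrm{SO}(n)$, let $A=\mathrm{diag}(0,0,I_{n-2})$. The limit of $\nu_{sA}$ is the uniform law on the rotations of the first two coordinates. The function $\phi=U_{11}$ satisfies $\|\mathrm{grad}\,\phi\|^2=1-\phi^2$. Its energy and its variance both tend to $1/2$. The ratio is $1$. $\square$

### C.5 Proof of Theorem 4.6

Write $\nu=\nu_A$ and $t_0=t_*\lceil\log_2(4r)\rceil$. By (2) and (4), every continuous $\phi$ with $0<a\le\phi\le b$ satisfies
$$
P_{t_0}\phi(x)\le(b/a)^{1/4}\min P_{t_0}\phi\le(b/a)^{1/4}\int\phi\,d\nu .
$$
Since $p_{t_0}$ is bounded, this extends to measurable $\phi$ by approximation in $L^1(\nu)$.

For a set $S$ with $\nu(S)>0$, take $\phi=\nu(S)+\mathbf 1_S$. Then $b/a\le2/\nu(S)$, and we get $P_{t_0}\mathbf 1_S(x)\le3\nu(S)^{3/4}$.

Let $h_x=p_{t_0}(x,\cdot)$. The choice $S=\{h_x>u\}$ gives $u\,\nu(S)\le3\nu(S)^{3/4}$, that is, $\nu(h_x>u)\le(3/u)^4$. Therefore
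$$
\|h_x\|_2^2\le9+\int_3^\infty2u\,(3/u)^4\,du=18 .
$$
By reversibility and the spectral gap bound of Theorem 4.4,
$$
|p_{2t_0+s}(x,y)-1|=\big|\langle h_x-1,P_s(h_y-1)\rangle_{L^2(\nu)}\big|\le18e^{-\lambda s}.\qquad\square
$$

### C.6 Proof of Proposition 4.8

We use the Gaussian decomposition of [BB19], together with an entropic stability estimate as in [CE22].

On both manifolds, a linear function $\langle S,X\rangle$ has squared gradient at most $2\|S\|_F^2$, by the gradient formulas in Appendix B. So Theorem 4.4 shows that the covariance of $X$ under every measure of the form (1) is at most $\chi I$, where $\chi=2/\lambda$.

Fix $c\in(s,1/\chi)$. Since $\|\mathbf X\|$ is constant on $M^d$, we may add a multiple of the identity to $Q$ and assume $0\prec-Q\prec cI$. Define $B\succ0$ by $B^{-1}=(-Q)^{-1}-c^{-1}I$. The measure in the proposition is the marginal on $M^d$ of the joint law with density proportional to
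$$
\exp\Big(\langle b,\mathbf X\rangle-\frac c2\|y-\mathbf X\|^2-\frac12\langle y,By\rangle\Big),\qquad y\in(\mathbb R^{n\times n})^d .
$$
Given $y$, the conditional law $\mu_y$ is a product of measures of the form (1). We use three consequences.

1. By Theorem 4.5 and tensorization, $\alpha(\mu_y)\ge\lambda/96$.
2. Every exponential tilt of $\mu_y$ in $\mathbf X$ has covariance at most $\chi I$, so $\mathbf X$ is sub-Gaussian under $\mu_y$ with variance proxy $\chi$. The variational formula for entropy then gives $\|\mathbb E_\rho\mathbf X-\mathbb E_{\mu_y}\mathbf X\|^2\le2\chi H(\rho|\mu_y)$ for every $\rho$.
3. The negative log-density of $y$ has Hessian $B+cI-c^2\mathrm{Cov}_{\mu_y}(\mathbf X)\succeq c(1-c\chi)I$. By the Bakry–Émery criterion, the law of $y$ has log-Sobolev constant at least $c(1-c\chi)$.

Let $\phi>0$ be smooth, and put $G(y)=(\int\phi^2d\mu_y)^{1/2}$ and $\rho_y=\phi^2\mu_y/G^2$. Differentiation gives $\nabla G=\frac c2G\,(\mathbb E_{\rho_y}\mathbf X-\mathbb E_{\mu_y}\mathbf X)$. By item 2, $\|\nabla G\|^2\le\frac{c^2\chi}2\mathrm{Ent}_{\mu_y}(\phi^2)$. The chain rule for entropy and item 3 now give
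$$
\mathrm{Ent}(\phi^2)=\mathbb E\,\mathrm{Ent}_{\mu_y}(\phi^2)+\mathrm{Ent}(G^2)\le\Big(1+\frac{c\chi}{1-c\chi}\Big)\mathbb E\,\mathrm{Ent}_{\mu_y}(\phi^2).
$$
By item 1, the log-Sobolev constant is at least $\frac\lambda{96}(1-c\chi)=(\lambda-2c)/96$. Letting $c\downarrow s$ finishes the proof. $\square$
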